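# EXPLICIT ITERATIVE METHODS WITH PRECONDITIONERS OF FINITE QUADRATIC VARIATION FOR THE SPLIT FEASIBILITY PROBLEM WITH MULTIPLE OUTPUT SETS IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tikhonov-regularized projection methods with variable preconditioners for the consistent split feasibility problem with multiple output sets. In finite dimensions, we replace the customary summable variation of the preconditioners by finite quadratic variation. The result covers simultaneous and almost cyclic methods, and relaxed methods whose subgradients at violated constraints are bounded and bounded away from zero. The exponent 2 cannot be increased, and for relaxed methods in $\ell^2$ no exponent larger than 1 is admissible. For the finite-dimensional subgradient method with uniformly bounded, uniformly positive preconditioners, finite quadratic variation after normalization is necessary and sufficient for convergence with all Robbins–Monro steps on all solvable Lipschitz convex problems. The convergence proofs rest on a new inequality for sequences along which no objective need decrease.

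**Keywords.** Multiple output sets; Quadratic variation; Regularization; Split feasibility problem; Variable metric.

**2020 Mathematics Subject Classification.** 65K05, 90C25, 26A45.

## 1. INTRODUCTION

Let $H,H_1,\dots,H_m$ be real Hilbert spaces, let $C\subset H$ and $Q_i\subset H_i$ be closed convex sets, and let $T_i:H\to H_i$ be bounded linear operators. Put $H_0=H$, $Q_0=C$ and $T_0=I$. The *split feasibility problem with multiple output sets* reads:

$$\text{Find an element } u^*\in\Omega:=\bigcap_{i=0}^m T_i^{-1}(Q_i). \tag{1.1}$$

We assume that $\Omega\ne\emptyset$. The case $m=1$ is due to Censor and Elfving [2], and the general case to Reich, Truong and Mai [10].

In 2010, Xu [15] solved the case $m=1$ by a regularized projection method with slowly varying parameters. In 2012, Yao et al. [17] weakened his conditions, but still required $|\varepsilon_{n+1}-\varepsilon_n|\to0$ for the step sizes. In 2022, Reich and Tuyen [11] considered the scheme

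$$u_{n+1}=u_n-\varepsilon_n\Big[\sum_{i=0}^mT_i^*(I-P_{Q_i})T_iu_n+t_nU(u_n)\Big], \tag{1.2}$$

where $U$ is Lipschitz and strongly monotone. In 2025, Tuyen [14] proved that (1.2) converges strongly if $t_n\to0$, $\sum t_n=\infty$, and $\varepsilon_n$ stays in a suitable compact interval. Thus a scalar step size may vary arbitrarily.

We ask how much variation is allowed when the step is an operator. We consider

$$u_{n+1}=u_n-M_n\Big[\sum_{i=0}^m\varepsilon_{i,n}T_i^*(I-P_{Q_i})T_iu_n+t_nU(u_n)\Big], \tag{1.3}$$

where the preconditioners $M_n$ are self-adjoint and positive definite. Each set has its own step size, which may vanish, so (1.3) includes cyclic and block-iterative methods.

In 2013, Combettes and Vũ [4] developed the standard theory of variable metric methods, including projection methods. They assume that $M_{n+1}^{-1}\preceq(1+\eta_n)M_n^{-1}$ with $\sum\eta_n<\infty$. In finite dimensions, and under uniform spectral bounds, taking traces shows that this is equivalent to

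$$\sum_{n=0}^\infty\|M_{n+1}-M_n\|<\infty. \tag{1.4}$$

Summability conditions of this kind remain the usual hypothesis; see, e.g., [1, 12]. For descent methods one may assume a Kurdyka–Łojasiewicz inequality instead [3]. However, (1.3), its relaxed version and the subgradient method are not descent methods in general.

For $q\ge1$, define the *$q$-variation*

$$V_q(M)=\sup_{n_0<n_1<\dots<n_k}\Big(\sum_{j=0}^{k-1}\|M_{n_{j+1}}-M_{n_j}\|^q\Big)^{1/q}.$$

Condition (1.4) says that $V_1(M)<\infty$. If the $j$th oscillation of $M_n$ has amplitude $\delta_j$, it requires $\sum\delta_j<\infty$. Finite *quadratic variation*, $V_2(M)<\infty$, requires only $\sum\delta_j^2<\infty$, however long the oscillations last.

In this paper, we prove the following results. In i)–iii), $H$ is finite-dimensional.

- i) Under the usual restrictions on the step sizes, (1.3) converges if the $M_n$ are uniformly positive and $V_2(M)<\infty$ (Theorem 3.2). No constraint qualification is needed, and no variation condition is placed on $\varepsilon_{i,n}$ or $t_n$. The same holds for the relaxed method if the subgradients at violated constraints are bounded and bounded away from zero (Theorem 4.1).
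- ii) For the subgradient method, the condition is exact. A sequence $\{M_n\}$ with uniform spectral bounds gives convergence for all solvable Lipschitz convex problems and all Robbins–Monro steps if and only if $\{M_n/\|M_n\|\}$ has finite quadratic variation (Theorem 4.2).
- iii) The preconditioner may be a locally Lipschitz function of the iterate. This gives local convergence of (1.3) with $t_n=0$, and convergence of bounded subgradient sequences (Theorems 3.3 and 4.3).
- iv) In i), the exponent 2 cannot be increased, even in $\mathbb R^3$. In $\ell^2$, the relaxed method can diverge although $V_q(M)<\infty$ for every $q>1$ (Section 5).

The main tool is Theorem 3.1, which shows that every sequence of finite quadratic variation can be summed against the increments of the iterates. Young's inequality [18] pairs $p$-variation with $q$-variation only when $1/p+1/q>1$, so it does not reach this endpoint. The norm that we estimate is a discrete form of the $U^2$ norm, whose duality with $V^2$ is described in [6].

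The closest geometric results known to us are the length bounds for steepest descent and self-contracted curves [5, 9, 13], and the estimates of Kirchheim, Kopecká and Müller [8] for products of projections onto linear subspaces. Induction on the dimension is also used in [13]. Our proofs do not depend on these results.

## 2. PRELIMINARIES

Unless stated otherwise, $H$ has finite dimension $d$. The operator $U:H\to H$ is $L_U$-Lipschitz and $\beta_U$-strongly monotone. Hence there is a unique $p^*\in\Omega$ such that

$$\langle U(p^*),w-p^*\rangle\ge0\quad\forall w\in\Omega. \tag{2.1}$$

If $Q$ is nonempty, closed and convex and $\zeta=(I-P_Q)y$, then $\langle\zeta,P_Qw-P_Qy\rangle\le0$. Therefore

$$\langle\zeta,w-y\rangle\le\|\zeta\|\operatorname{dist}(w,Q)-\|\zeta\|^2\quad\text{for every }w. \tag{2.2}$$

Intervals of indices, such as $[k,l)$, consist of integers. For a sequence $\{y_n\}$ of vectors or operators, $V_q(y;J)$ is the $q$-variation computed with indices in the interval $J$. We put

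$$[y]_J=\sup_{n\in J}\|y_n\|+V_2(y;J).$$

For a finite interval $J$ and vectors $g_n\in H$, define

$$N(g;J)=\sup\Big\{\sum_{n\in J}\langle y_n,g_n\rangle:\ [y]_J\le1\Big\}.$$

This is a seminorm in $g$, and $N(g;J)\le\sum_J\|g_n\|$. Adjoining one index $l$ to $J$ increases it by at most $\|g_l\|$.

**Lemma 2.1.** *The following statements hold.*

- i) *For linear operators $A_n$ and vectors $y_n$, we have $[Ay]_J\le[A]_J[y]_J$.*
- ii) *If $J_i\subset J$ are intervals with $\max J_i\le\min J_{i+1}$, then $\sum_iV_2(y;J_i)^2\le V_2(y;J)^2$.*
- iii) *If $V_2(y)<\infty$, then $V_2(y;[k,\infty))\to0$. In particular, $\{y_n\}$ converges.*

*Proof.* Statement i) follows from $V_2(Ay)\le\sup\|A_n\|\,V_2(y)+V_2(A)\sup\|y_n\|$. Statement ii) follows by concatenating index sequences. By ii), $V_2(y;[k,\infty))^2\le V_2(y)^2-V_2(y;[0,k])^2\to0$. $\square$

**Lemma 2.2.** *Let $J=[k,l)$ and $x_{n+1}=x_n-(I+A_n)g_n$ for $n\in J$, where the $A_n$ are self-adjoint and $[A]_J\le\delta\le1$. Put $N=N(g;J)$. Then $V_2(x;[k,l])\le6N$ and, for every $w\in H$,*

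$$\|x_l-w\|^2+2\sum_J\langle g_n,x_n-w\rangle\le\|x_k-w\|^2+(1+\delta)^2\sum_J\|g_n\|^2+2\delta N\big(\|x_k-w\|+12N\big). \tag{2.3}$$

*Proof.* Take $n_0<n_1<\cdots$ in $[k,l]$, and put $\Delta_j=x_{n_j}-x_{n_{j+1}}$ and $V^2=\sum_j\|\Delta_j\|^2$. Let $y_n=\Delta_j$ on $[n_j,n_{j+1})$, and $y_n=0$ elsewhere. Then $\sup\|y_n\|\le V$ and $V_2(y;J)\le2V$. By Lemma 2.1 i),

$$V^2=\sum_J\langle(I+A_n)y_n,g_n\rangle\le6VN.$$

This proves the first assertion. Next, sum the identities

$$\|x_{n+1}-w\|^2+2\langle g_n,x_n-w\rangle=\|x_n-w\|^2+\|(I+A_n)g_n\|^2-2\langle A_n(x_n-w),g_n\rangle.$$

Since $[A(x-w)]_J\le\delta(\|x_k-w\|+12N)$, we obtain (2.3). $\square$

## 3. MAIN RESULTS

We begin with the basic inequality. The model case is $g_n=\gamma_n\xi_n$, with $\gamma_n\ge0$ and $\xi_n\in\partial f(x_n)$ for a convex function $f$. There one takes $\phi_n=f(x_n)$, $\rho_n=\|g_n\|^2$, and a minimizer $z$. The numbers $\phi_n$ are not assumed to decrease.

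**Theorem 3.1.** *There are constants $C_d$ and $\delta_d\in(0,1/2]$, depending only on $d$, with the following property. Let $J=[k,l)$ and*

$$x_{n+1}=x_n-(I+A_n)g_n,\quad n\in J,$$

*where the $A_n$ are self-adjoint and $[A]_J\le\delta_d$. Suppose that there are $z\in H$ and real numbers $\phi_n,\rho_n$ such that, for every $n\in J$,*

$$\|g_n\|^2\le\rho_n,\qquad\langle g_n,w-x_n\rangle\le\rho_n\quad\forall w\in\{z\}\cup\{x_j:\ j\in J,\ \phi_j\le\phi_n\}. \tag{3.1}$$

*Then, with $E=(\|x_k-z\|^2+\sum_J\rho_n)^{1/2}$,*

$$N(g;J)\le C_dE,\qquad V_2(x;[k,l])\le6C_dE.$$

*Proof.* By Lemma 2.2, it suffices to prove the first inequality. We use induction on $d$, starting from $C_0=0$ and $\delta_0=1/2$. Put

$$B=18C_{d-1}+72,\qquad\delta_d=\min\Big\{\delta_{d-1},\frac1{30(B+1)^2}\Big\},\qquad C_d=96B+132.$$

We may assume that $z=0$.

We divide $J$ into consecutive blocks $[k_i,l_i]$, $i=1,\dots,\nu$. Let $k_1=k$. Given $k_i<l$, put $r_i=\|x_{k_i}\|$, and let $l_i$ be the largest index in $[k_i,l)$ such that

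$$\frac{r_i}2\le\|x_n\|\le2r_i\quad\text{for }k_i\le n\le l_i,\qquad\sum_{k_i\le n<l_i}\rho_n\le r_i^2.$$

Set $k_{i+1}=l_i+1$. The process ends with $k_{\nu+1}=l$, and we put $r_{\nu+1}=\|x_l\|$.

We first show that

$$N(g;[k_i,l_i))\le Br_i. \tag{3.2}$$

Write $r=r_i$. If $r=0$, then $g_n=0$ on this interval. Let $r>0$. We prove that $N(g;J')\le Br$ for $J'=[k_i,l')$ by induction on $l'\in[k_i,l_i]$, the case $l'=k_i$ being trivial.

Since $\|g_{l'-1}\|\le r$, the bound for $l'-1$ gives $N(g;J')\le(B+1)r$. If $\|w\|\le2r$, the last term in (2.3), applied on $J'$, is therefore at most

$$2\delta_d(B+1)(12B+15)r^2\le r^2. \tag{3.3}$$

Choose $j\in J'$ with the smallest $\phi_j$, and put $v=x_j$. For $w\in\{0,v\}$, (2.3) and (3.3) give

$$2\sum_{J'}\langle g_n,x_n-w\rangle\le9r^2+4r^2+r^2.$$

By (3.1), the $n$th term of the sum is at least $-\rho_n$. Hence $\sum_{J'}|\langle g_n,x_n-w\rangle|\le9r^2$ for both choices of $w$, and so $\sum_{J'}|\langle g_n,v\rangle|\le18r^2$. Put $e=v/\|v\|$ and $\alpha_n=\langle g_n,e\rangle$. Since $\|v\|\ge r/2$,

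$$\sum_{J'}|\alpha_n|\le36r. \tag{3.4}$$

Let $P$ be the orthogonal projection onto $e^\perp$, and define

$$\tilde A_n=PA_n|_{e^\perp},\qquad\tilde g_n=Pg_n+\alpha_n(I+\tilde A_n)^{-1}PA_ne.$$

Then $Px_{n+1}=Px_n-(I+\tilde A_n)\tilde g_n$ and $[\tilde A]_{J'}\le\delta_{d-1}$. Since $\|A_n\|\le1/2$, we also have $\|\tilde g_n-g_n\|\le2|\alpha_n|$ and $\|\tilde g_n\|\le2\|g_n\|$. If $w=0$, or $w=x_{j'}$ with $j'\in J'$ and $\phi_{j'}\le\phi_n$, then

$$\langle\tilde g_n,Pw-Px_n\rangle=\langle\tilde g_n,w-x_n\rangle\le\rho_n+8r|\alpha_n|.$$

Thus the projected sequence satisfies (3.1) in $e^\perp$, with $\tilde\rho_n=4\rho_n+8r|\alpha_n|$. By (3.4), $\|Px_{k_i}\|^2+\sum_{J'}\tilde\rho_n\le293r^2$. The quantity $N(\tilde g;J')$ is the same in $e^\perp$ as in $H$. The theorem in dimension $d-1$ now yields

$$N(g;J')\le N(\tilde g;J')+2\sum_{J'}|\alpha_n|\le18C_{d-1}r+72r=Br.$$

This proves (3.2).

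We next estimate the radii. Put $\Sigma_i=\sum_{n=k_i}^{l_i}\rho_n$. Applying (2.3) on $[k_i,l_i)$ with $w=0$, and using (3.1)–(3.3), we get $\|x_{l_i}\|^2\le2r_i^2+6\Sigma_i$. The next step has length at most $2\sqrt{\Sigma_i}$, so

$$r_{i+1}\le\tfrac32r_i+5\sqrt{\Sigma_i}. \tag{3.5}$$

If $i<\nu$, the maximality of $l_i$ gives $r_{i+1}<r_i/2$, or $r_{i+1}>2r_i$, or $\Sigma_i>r_i^2$. In the last two cases $r_i\le10\sqrt{\Sigma_i}$, and then $r_{i+1}\le20\sqrt{\Sigma_i}$ by (3.5). In all cases, $r_{i+1}^2\le r_i^2/4+400\Sigma_i$. Summing, and using (3.5) once more, we find that

$$\Big(\sum_{i=1}^\nu r_i^2\Big)^{1/2}\le24E,\qquad r_{\nu+1}\le41E. \tag{3.6}$$

Finally, let $[y]_J\le1$, and put $\bar y_n=y_{l_i}$ on $[k_i,l_i]$. Then $[\bar y]_J\le1$. By (3.2), (3.6), Lemma 2.1 ii) and the Cauchy–Schwarz inequality,

$$\sum_J\langle y_n-\bar y_n,g_n\rangle\le\sum_{i=1}^\nu2V_2(y;[k_i,l_i])\,Br_i\le48BE.$$

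Summation by parts gives

$$\sum_J\langle\bar y_n,x_n-x_{n+1}\rangle=\langle y_{l_1},x_k\rangle-\langle y_{l_\nu},x_l\rangle+\sum_{i=2}^\nu\langle y_{l_i}-y_{l_{i-1}},x_{k_i}\rangle\le66E.$$

Moreover, $|\sum_J\langle A_n\bar y_n,g_n\rangle|\le N(g;J)/2$. Since $g_n=x_n-x_{n+1}-A_ng_n$, these three estimates imply

$$N(g;J)\le(48B+66)E+\tfrac12N(g;J).$$

Hence $N(g;J)\le C_dE$. $\square$

To treat exact and relaxed projections together, we consider

$$u_{n+1}=u_n-M_n\Big[\sum_{i=0}^m\varepsilon_{i,n}T_i^*\zeta_{i,n}+t_nU(u_n)\Big],\qquad t_n\ge0, \tag{3.7}$$

with self-adjoint $M_n$. We call the vectors $\zeta_{i,n}\in H_i$ *residuals* if there are a constant $K\ge1$ and continuous functions $\varphi_i:H\to[0,\infty)$, with zero sets $T_i^{-1}(Q_i)$, such that the following hold for all $i,n$ and $w\in H$. Here $\varphi=\max_i\varphi_i$.

- (R1) $\langle\zeta_{i,n},T_i(w-u_n)\rangle\le K\|\zeta_{i,n}\|\varphi(w)-\|\zeta_{i,n}\|^2$;
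- (R2) $K^{-1}\|\zeta_{i,n}\|\le\varphi_i(u_n)\le K\|\zeta_{i,n}\|$;
- (R3) $\varphi_i(u_n)\le\varphi_i(w)+K\|u_n-w\|$.

By (2.2), the vectors $\zeta_{i,n}=(I-P_{Q_i})T_iu_n$ are residuals, with $\varphi_i(u)=\operatorname{dist}(T_iu,Q_i)$ and $K=\max_i\|T_i\|$. Thus (3.7) contains (1.3). We impose the following almost cyclic condition on the step sizes.

- (A) There are $a,b>0$ and an integer $s\ge1$ such that $0\le\varepsilon_{i,n}\le b$ and $\max_{n\le j<n+s}\varepsilon_{i,j}\ge a$ for all $i,n$.

**Proposition 3.1.** *Let $\{u_n\}$ satisfy (3.7) with residuals, and let (A) hold. Fix $p\in\Omega$ and $\lambda\in(0,2)$, and put $\Gamma_n=\|u_n-p\|^2$. There are $c,\delta_*>0$, depending only on $d,m,a,b,s,\lambda,K,L_U$ and $\|U(p)\|$, with the following property. Suppose that, on $J=[k,l)$,*

$$\sum_i\varepsilon_{i,n}\|T_i\|^2\le\lambda,\qquad\tau:=\sum_Jt_n\le2,\qquad\max\Big\{[M-I]_J,\ \max_Jt_n\Big\}\le\delta\le\delta_*.$$

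*Then*

$$\max_{k\le n\le l}\Gamma_n+V_2(u;[k,l])^2+\sum_J\varphi(u_n)^2\le c(\Gamma_k+\tau^2), \tag{3.8}$$

$$\Gamma_l+2\beta_U\sum_Jt_n\Gamma_n\le\Gamma_k+2\sum_Jt_n\langle U(p),p-u_n\rangle+c\delta(1+\Gamma_k). \tag{3.9}$$

*Proof.* Let $\delta_*\le\delta_d$. The constant $c$ may change from line to line. Put

$$G_n=\sum_i\varepsilon_{i,n}T_i^*\zeta_{i,n},\qquad D_n=\sum_i\varepsilon_{i,n}\|\zeta_{i,n}\|^2,\qquad g_n=G_n+t_nU(u_n),$$

$$R^2=\max_{k\le n\le l}\Gamma_n,\qquad S^2=R^2+\sum_JD_n+\tau^2.$$

By (R1) and the Cauchy–Schwarz inequality, $\langle G_n,u_n-p\rangle\ge D_n$ and $\|G_n\|^2\le\lambda D_n$. Also, $\|U(u_n)\|\le c(1+R)$. With $\kappa=1-\lambda/2$, it follows that

$$\|g_n\|^2\le(2-\kappa)D_n+ct_n^2(1+R^2),\qquad\sum_J\|g_n\|^2\le cS^2. \tag{3.10}$$

If $k\le n\le l-s$, then (A), (R2) and (R3) give

$$\varphi(u_n)\le c\sum_{j=n}^{n+s-1}\big(\sqrt{D_j}+\|g_j\|\big).$$

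For the remaining indices of $J$, of which there are fewer than $s$, (R3) gives $\varphi(u_n)\le KR$. Hence $\sum_J\varphi(u_n)^2\le cS^2$.

If $\varphi(w)\le\varphi(u_n)$, then (R1) and (R2) imply $\langle G_n,w-u_n\rangle\le c\varphi(u_n)^2$. Therefore (3.1) holds with $z=p$, $\phi_n=\varphi(u_n)$ and

$$\rho_n=\|g_n\|^2+c\varphi(u_n)^2+2Rt_n\|U(u_n)\|.$$

These numbers satisfy $\sum_J\rho_n\le cS^2$. By Theorem 3.1, $V_2(u;[k,l])\le cS$ and $N(g;[k,l'))\le cS$ for every $l'\in[k,l]$.

We now apply (2.3) with $w=p$. Using (3.10), the strong monotonicity of $U$, and $\sum_Jt_n^2\le2\delta$, we obtain

$$\Gamma_{l'}+\sum_{n=k}^{l'-1}(\kappa D_n+2\beta_Ut_n\Gamma_n)\le\Gamma_k+2\sum_{n=k}^{l'-1}t_n\langle U(p),p-u_n\rangle+c\sum_Jt_n^2+c\delta S^2. \tag{3.11}$$

Since $l'$ is arbitrary and $\sum_Jt_n^2\le\tau^2\le\tau S$, this gives $S^2\le c(\Gamma_k+\tau S+\delta S^2)$. For $\delta_*$ small enough, we conclude that $S^2\le c(\Gamma_k+\tau^2)$, which proves (3.8). Inequality (3.9) now follows from (3.11) with $l'=l$. $\square$

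**Theorem 3.2.** *Let $\dim H<\infty$ and $\Omega\neq\emptyset$. Let $\{u_n\}$ be generated by (1.3) or, more generally, by (3.7) with residuals. Suppose that (A) holds, that $0\le t_n\to0$, that $M_n\succeq\mu I$ for some $\mu>0$, and that*

$$V_2(M)<\infty,\qquad\limsup_{n\to\infty}\|M_n\|\sum_{i=0}^m\varepsilon_{i,n}\|T_i\|^2<2.$$

- i) *If $\sum t_n=\infty$, then $\{u_n\}$ converges to the solution $p^*$ of (2.1).*
- ii) *If $\sum t_n<\infty$, then $V_2(u)<\infty$ and $\{u_n\}$ converges to a point of $\Omega$.*

*Proof.* By Lemma 2.1 iii), $M_n$ converges to a positive definite operator. Let $W$ be its positive square root. The sequence $W^{-1}u_n$ satisfies (3.7) with $M_n$, $T_i$ and $U$ replaced by $W^{-1}M_nW^{-1}$, $T_iW$ and $W\circ U\circ W$. This substitution preserves (2.1) and, with another $K$, (R1)–(R3). Proposition 3.1 does not use that $T_0=I$.

We may therefore assume that $M_n\to I$, and that $\sum_i\varepsilon_{i,n}\|T_i\|^2\le\lambda<2$ for large $n$. The numbers

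$$\delta^{(k)}=\max\Big\{[M-I]_{[k,\infty)},\ \sup_{n\ge k}t_n\Big\}$$

decrease to zero. In case ii), (3.8) holds for one large $k$ and all $l>k$. Thus $V_2(u)<\infty$ and $\varphi(u_n)\to0$, which proves ii).

We now prove i), taking $p=p^*$. For $\epsilon>0$, the set

$$\{u:\ \langle U(p),p-u\rangle\ge\epsilon(1+\|u-p\|^2)\}$$

is compact, and it is disjoint from $\Omega$ by (2.1). So $\varphi$ is bounded away from zero on it. Hence there is $c_\epsilon>0$ such that

$$\langle U(p),p-u\rangle\le\epsilon(1+\|u-p\|^2)+c_\epsilon\varphi(u)^2\quad\forall u\in H.$$

Insert this in (3.9) and use (3.8). For large $k$, and whenever $\sum_{n=k}^{l-1}t_n\le2$, we get

$$\Gamma_l+2\beta_U\sum_{n=k}^{l-1}t_n\Gamma_n\le(1+\theta_k)\Gamma_k+\theta_k, \tag{3.12}$$

where $\theta_k=c\inf_{\epsilon>0}\{\epsilon+(1+c_\epsilon)\delta^{(k)}\}$ decreases to zero.

Let $\theta_k\le1$. Applying (3.12) on $[n,l)$ gives $\Gamma_n\ge(\Gamma_l-\theta_k)/2$ for $k\le n<l$. If also $\sum_{n=k}^{l-1}t_n\ge1$, then (3.12) implies

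$$\Gamma_l\le\frac{1+\theta_k}{1+\beta_U}\Gamma_k+\theta_k.$$

Divide the large indices into consecutive intervals $[k_j,k_{j+1})$ on which the sum of the $t_n$ lies in $[1,2]$. The last inequality shows that $\Gamma_{k_j}\to0$, and (3.12) then gives $\Gamma_n\to0$. $\square$

The projections themselves may also be taken in the variable metric, as in [4].

**Corollary 3.1.** *Let $C_0,\dots,C_m$ be closed convex subsets of the finite-dimensional space $H$, with a common point. Let $M_n\succeq\mu I$, with $\mu>0$ and $V_2(M)<\infty$. Denote by $P_{i,n}$ the projection onto $C_i$ for the inner product $\langle M_n^{-1}\cdot,\cdot\rangle$. If every $i$ occurs among any $s$ consecutive values of $i(n)$, then $u_{n+1}=P_{i(n),n}u_n$ converges to a point of $\bigcap_iC_i$.*

*Proof.* After a linear change of variables, $M_n\to I$. The vector $g=M_n^{-1}(u_n-P_{i,n}u_n)$ is normal to $C_i$ at $P_{i,n}u_n$. Put $\sigma_{i,n}=\langle g,M_ng\rangle/\|g\|^2$, or $\sigma_{i,n}=1$ if $g=0$. Then

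$$\langle g,w-u_n\rangle\le\|g\|\operatorname{dist}(w,C_i)-\sigma_{i,n}\|g\|^2.$$

The norms involved are uniformly equivalent, so the vectors $\zeta_{i,n}=\sigma_{i,n}g$ are residuals for $T_i=I$ and $\varphi_i=\operatorname{dist}(\cdot,C_i)$. Take $\varepsilon_{i,n}=1/\sigma_{i,n}$ for $i=i(n)$, and $\varepsilon_{i,n}=0$ otherwise. Since $\sigma_{i,n}\to1$, Theorem 3.2 ii) applies with $t_n=0$. $\square$

Proposition 3.1 gives the iterates the same regularity that it asks of the preconditioners. Hence the latter may depend on the former. By a *metric field* we mean a locally Lipschitz map $\mathcal M$ from $H$ to the self-adjoint positive definite operators on $H$.

**Theorem 3.3.** *Let $\dim H<\infty$, let $\mathcal M$ be a metric field, and let $p\in\Omega$. Suppose that (A) holds and $\|\mathcal M(p)\|\sup_n\sum_i\varepsilon_{i,n}\|T_i\|^2<2$. If $u_0$ is sufficiently close to $p$, then (1.3), with $M_n=\mathcal M(u_n)$ and $t_n=0$, converges to a point of $\Omega$.*

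*Proof.* As before, we may assume that $\mathcal M(p)=I$. Let $L$ be a Lipschitz constant of $\mathcal M$ near $p$, and let $c$ be the constant in (3.8). We claim that $V_2(u;[0,l])^2\le c\Gamma_0$ for all $l$.

If this holds for $l-1$, then $u_0,\dots,u_{l-1}$ lie within $(1+\sqrt c)\|u_0-p\|$ of $p$. For $\|u_0-p\|$ small, independently of $l$, it follows that

$$[M-I]_{[0,l)}\le L(1+2\sqrt c)\|u_0-p\|\le\delta_*.$$

Now (3.8) proves the claim for $l$, and also gives $\sum_{n<l}\varphi(u_n)^2\le c\Gamma_0$. Thus $\{u_n\}$ converges and $\varphi(u_n)\to0$. $\square$

**Remark 3.1.** For $M_n=I$ and a common step size, Theorem 3.2 i) is the finite-dimensional case of [14, Theorem 3.3]. Scalar factors of $M_n$ that are bounded and bounded away from zero can be moved into $\varepsilon_{i,n}$ and $t_n$. Thus only the variation of $M_n/\|M_n\|$ matters.

## 4. RELAXED ITERATIVE METHODS

Suppose that $Q_i=\{y\in H_i:h_i(y)\le0\}$, $i=0,\dots,m$, where each $h_i:H_i\to\mathbb R$ is convex and continuous. Following Yang [16] and [14, Section 4], choose $\eta_{i,n}\in\partial h_i(T_iu_n)$ and put

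$$Q_{i,n}=\{y\in H_i:\ h_i(T_iu_n)+\langle\eta_{i,n},y-T_iu_n\rangle\le0\}.$$

The relaxed method is

$$u_{n+1}=u_n-M_n\Big[\sum_{i=0}^m\varepsilon_{i,n}T_i^*(I-P_{Q_{i,n}})T_iu_n+t_nU(u_n)\Big]. \tag{4.1}$$

**Theorem 4.1.** *Let $H$, $\Omega$ and the parameters satisfy the hypotheses of Theorem 3.2. Suppose that there are $\sigma_1,\sigma_2>0$ such that*

$$\sigma_1\le\|\eta_{i,n}\|\le\sigma_2\quad\text{whenever }h_i(T_iu_n)>0. \tag{4.2}$$

*Then both conclusions of Theorem 3.2 hold for (4.1).*

*Proof.* Put $\varphi_i(u)=\max\{h_i(T_iu),0\}$ and $\zeta_{i,n}=(I-P_{Q_{i,n}})T_iu_n$. If $\varphi_i(u_n)=0$, then $\zeta_{i,n}=0$ and (R1)–(R3) are trivial. Otherwise, $\zeta_{i,n}=\varphi_i(u_n)\eta_{i,n}/\|\eta_{i,n}\|^2$, and (4.2) gives (R2). The subgradient inequality

$$\langle\eta_{i,n},T_i(w-u_n)\rangle\le\varphi_i(w)-\varphi_i(u_n),$$

together with (4.2), gives (R1) and (R3). Hence Theorem 3.2 applies. $\square$

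**Remark 4.1.** Condition (4.2) concerns each set separately. For instance, it holds for the index $i$ if $h_i$ is Lipschitz, $Q_i$ is bounded, and $h_i(y_i)<0$ for some $y_i$. Indeed, convexity along rays from $y_i$ shows that every subgradient outside $Q_i$ has norm at least $|h_i(y_i)|/\operatorname{diam}Q_i$. No common Slater point is required.

One can also avoid projections by applying the subgradient method to $f(u)=\sum_i\max\{h_i(T_iu),0\}$. For any convex $f:H\to\mathbb R$, consider

$$u_{n+1}=u_n-\gamma_nM_n\xi_n,\qquad\xi_n\in\partial f(u_n), \tag{4.3}$$

under the Robbins–Monro conditions

$$\gamma_n\ge0,\qquad\sum\gamma_n=\infty,\qquad\sum\gamma_n^2<\infty. \tag{4.4}$$

**Theorem 4.2.** *Let $\dim H<\infty$, and let $M_n$ be self-adjoint with $\mu I\preceq M_n\preceq\mu'I$, where $\mu>0$. The following statements are equivalent.*

- i) *For every Lipschitz convex $f$ that has a minimizer, every sequence satisfying (4.3)–(4.4) converges to a minimizer of $f$.*
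- ii) *The sequence $\{M_n/\|M_n\|\}$ has finite quadratic variation.*

*Proof.* Assume ii). After moving $\|M_n\|$ into $\gamma_n$ and changing variables, we have $V_2(M)<\infty$ and $M_n\to I$. Let $z$ minimize $f$. Then (3.1) holds with $g_n=\gamma_n\xi_n$, $\rho_n=\|g_n\|^2$ and $\phi_n=f(u_n)$, and $\sum\rho_n<\infty$.

For one large $k$, Theorem 3.1 bounds $N(g;[k,l))$ and $V_2(u;[k,l])$ uniformly in $l$. So $\{u_n\}$ converges, and (2.3) gives

$$\sum_n\gamma_n\big(f(u_n)-f(z)\big)\le\sum_n\langle g_n,u_n-z\rangle<\infty.$$

Since $\sum\gamma_n=\infty$, the limit minimizes $f$. The Lipschitz condition was used only to bound $\{\xi_n\}$.

Assume now that ii) fails. For $e\ne0$, put $\pi_n(e)=M_ne/\langle e,M_ne\rangle$. We claim that $V_2(\pi(e))=\infty$ for some $e$.

Suppose not, and let $M_n^{ij}$ be the entries of $M_n$ in an orthonormal basis $\{e_i\}$. Taking $e=e_i$ shows that every $M_n^{ij}/M_n^{ii}$ has finite quadratic variation. For $j\neq1$ and $\sigma=\mu/(2\mu')$, the first coordinate of $\pi_n(e_1+\sigma e_j)$ is

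$$X_n=\frac{1+\sigma Y_n}{1+2\sigma Y_n+\sigma^2Z_n},\qquad Y_n=\frac{M_n^{1j}}{M_n^{11}},\quad Z_n=\frac{M_n^{jj}}{M_n^{11}}.$$

Since $|\sigma Y_n|\le1/2$, the sequence $X_n$ is bounded away from zero. Thus $Z_n$ is a Lipschitz function of $(X_n,Y_n)$, and $V_2(Z)<\infty$. It follows that $M_n/M_n^{11}$, and hence $M_n/\|M_n\|$, has finite quadratic variation. This contradiction proves the claim.

Fix such an $e$, and choose $w$ so that the bounded sequence $\omega_n=\langle w,\pi_n(e)\rangle$ has infinite quadratic variation. The same is then true of each of its tails. By keeping either the odd or the even increments of suitable finite subsequences, we find indices $n_1<n_1'<n_2<n_2'<\cdots$ such that the numbers $\Delta_j=\omega_{n_j}-\omega_{n_j'}$ are not square summable. Choose $\{\alpha_j\}\in\ell^2$ with $\sum\alpha_j\Delta_j=+\infty$. Necessarily $\sum|\alpha_j|=\infty$.

Let $f(u)=|\langle e,u\rangle|$ and $u_0=0$. Put $\gamma_n=|\alpha_j|/\langle e,M_ne\rangle$ for $n\in\{n_j,n_j'\}$, and $\gamma_n=0$ otherwise. Then (4.4) holds.

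At time $n_j$ we have $\langle e,u_n\rangle=0$, and the subgradient $-\operatorname{sign}(\alpha_j)e$ produces the step $\alpha_j\pi_{n_j}(e)$. At time $n_j'$ we have $\langle e,u_n\rangle=\alpha_j$, and the step is $-\alpha_j\pi_{n_j'}(e)$, which returns the iterate to $e^\perp$. Together the two steps increase $\langle w,u_n\rangle$ by $\alpha_j\Delta_j$. Hence $\{u_n\}$ is unbounded, and i) fails. $\square$

**Theorem 4.3.** *Let $\dim H<\infty$, let $\mathcal M$ be a metric field, and let $f:H\to\mathbb R$ be convex with a minimizer. Every bounded sequence satisfying (4.3)–(4.4) with $M_n=\mathcal M(u_n)$ converges to a minimizer of $f$.*

*Proof.* The subgradients $\xi_n$ are bounded. Let $\bar u$ be a cluster point with $f(\bar u)=\liminf f(u_n)$. We may assume that $\mathcal M(\bar u)=I$. Let $L$ be a Lipschitz constant of $\mathcal M$ on a closed ball containing the iterates, and fix $\epsilon>0$ with $L(1+36C_d)\epsilon\le\delta_d$.

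There is $z$ with $\|z-\bar u\|\le\epsilon$ and $f(z)\le f(u_n)$ for all large $n$. Indeed, take $z=\bar u$ if $\bar u$ is a minimizer, and otherwise move slightly from $\bar u$ towards a minimizer. Choose a large $k$ such that also $\|u_k-\bar u\|\le\epsilon$ and $\sum_{n\ge k}\gamma_n^2\|\xi_n\|^2\le\epsilon^2$. Then (3.1) holds on every $[k,l)$, with $E\le3\epsilon$.

If $V_2(u;[k,l-1])\le18C_d\epsilon$, then $[M-I]_{[k,l)}\le L(1+36C_d)\epsilon\le\delta_d$, and Theorem 3.1 gives $V_2(u;[k,l])\le18C_d\epsilon$. By induction, $V_2(u)<\infty$. Hence $V_2(M)<\infty$, and the first part of the proof of Theorem 4.2 applies. $\square$

## 5. EXAMPLES

In both examples $C=H$, $U=I$ and $0\in\Omega$. We use the following observation. If $y_{n_j}=0$ for $n_0<n_1<\cdots$, then

$$V_q(y;[n_0,\infty))^q\le2^{q-1}\sum_jV_1(y;[n_j,n_{j+1}])^q. \tag{5.1}$$

Indeed, an increment across several of these intervals is the sum of two increments within single intervals.

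**Example 5.1.** *There is an instance of (1.3), with $H=\mathbb R^3$, $m=2$ and $\sum t_n=\infty$, that diverges although all the hypotheses of Theorem 3.2 hold except $V_2(M)<\infty$. It satisfies*

$$V_q(M)<\infty\ \ \text{for every }q>2,\qquad\sum_n\|M_{n+1}-M_n\|^q<\infty\ \ \text{for every }q>1.$$

Thus the exponent cannot be increased, and the supremum over subsequences in the definition of $V_2$ cannot be omitted.

For $j\ge1$, put

$$r_j=4^{-j},\qquad a_j=2^{-j^2},\qquad\theta_j=a_jr_j/16,\qquad\mu_j=\theta_j^{\,j+1},$$

$$L_j^\pm(x,y)=\mu_j(x-r_j\pm y/\theta_j),\qquad f_\pm=\sup_jL_j^\pm.$$

The two output sets $Q_\pm\subset\mathbb R^3$ are the epigraphs of $f_\pm$. Both transfer mappings are $T(x,y,v)=(x,y,0)$. Since $f_\pm(0,0)=0$, we have $0\in\Omega$. We take

$$M_n(x,y,v)=(x,\ y+\omega_nv,\ v+\omega_ny),\qquad|\omega_n|\le1/2,$$

and all step sizes will lie in $[1/40,1/4]$.

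On the rectangle $\mathcal B_j=\{3r_j/2\le x\le7r_j/2,\ |y|\le\theta_jr_j/4\}$, we have $L_j^\pm\ge\mu_jr_j/4$. There, $L_i^\pm<0$ for $i<j$, and $L_i^\pm\le4r_j\mu_i/\theta_i\le\mu_jr_j/4$ for $i>j$. Hence $f_\pm=L_j^\pm$ on $\mathcal B_j$.

Suppose that $u=(x,y,v)$ satisfies

$$2r_j\le x\le3r_j,\qquad0\le y\le\theta_jr_j/8. \tag{5.2}$$

Then $\ell_\pm:=L_j^\pm(x,y)/(\mu_jr_j)$ lies in $[7/8,17/8]$. The projection of $Tu$ onto the epigraph of $L_j^\pm$ is within $3\mu_jr_j\le\theta_jr_j/8$ of $Tu$. It lies over $\mathcal B_j$, so it is also the projection onto $Q_\pm$. Consequently,

$$T^*(I-P_{Q_\pm})Tu=\kappa_j\ell_\pm\,(1,\pm\theta_j^{-1},0),\qquad\kappa_j=\frac{\mu_j^2r_j}{1+\mu_j^2+\mu_j^2\theta_j^{-2}}.$$

Choose the step sizes so that $(\varepsilon_+\ell_+,\varepsilon_-\ell_-)$ is $(1/16,3/16)$ or $(3/16,1/16)$. With $t_n=0$, the increments are

$$\Delta x=-\kappa_j/4,\qquad\Delta y=\pm\kappa_j/(8\theta_j),\qquad\Delta v=\omega_n\Delta y,$$

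and the sign is at our disposal.

Put $P_j=\lfloor\theta_j^2r_j/\kappa_j\rfloor\ge\theta_j^{-2j}$. Phase $j$ starts at $y=0$ and $x\in[5r_j/2,3r_j]$, and consists of $\theta_j^{-2}$ cycles. Each cycle has $P_j$ steps with $\Delta y>0$, followed by $P_j$ steps with $\Delta y<0$. At its $i$th step, $0\le i<2P_j$, we take $\omega_n=a_j\sin(\pi i/P_j)$.

During the phase, $x$ decreases by at most $r_j/2$, and (5.2) remains valid. Since $\sum_{i<2P_j}|\sin(\pi i/P_j)|\ge P_j$, the coordinate $v$ increases by at least

$$\theta_j^{-2}\,a_j\,\frac{P_j\kappa_j}{8\theta_j}\ge\frac{a_jr_j}{16\theta_j}=1.$$

Between phases, take $\omega_n=0$ and $\varepsilon_\pm=1/4$. Put $t_n=1/(10j)$ at the first step after phase $j$, and $t_n=0$ at all other steps. By symmetry, $y$ remains zero, and

$$x_{n+1}=(1-t_n)x_n-\psi'(x_n)/4,\qquad\psi(x)=\operatorname{dist}\big((x,0,0),Q_+\big)^2.$$

The function $\psi$ is convex, and $0<\psi'(x)\le2\mu_1x$ for $x>0$. So $x_n$ decreases towards zero, with $x_{n+1}\ge5x_n/6$. It therefore enters $[5r_{j+1}/2,3r_{j+1}]$, where the next phase begins.

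Starting from $u_0=(3r_1,0,0)$, we obtain a divergent sequence, with $t_n\to0$ and $\sum t_n=\infty$. By (5.1), $V_q(M)^q$ is at most a constant multiple of

$$\sum_j\theta_j^{-2}a_j^q=256\sum_j16^j\,2^{-(q-2)j^2},$$

which is finite for $q>2$. Also, $\sum_n|\omega_{n+1}-\omega_n|^q\le2\pi^q\sum_j\theta_j^{-2}P_j^{1-q}<\infty$ for $q>1$.

**Remark 5.1.** The example uses different step sizes for the two output sets. We make no optimality claim for exact projections with a common step size.

For the relaxed method (4.1), the constant common step $1/40$ is enough. Take $h_\pm(x,y,z)=f_\pm(x,y)+|z|$. During phase $j$, use the subgradients $(\nabla L_j^\pm,\sigma_\pm)$, where $\sigma_\pm\in(0,1]$ is defined by

$$\|\nabla L_j^\pm\|^2+\sigma_\pm^2=\frac{1+\|\nabla L_j^\pm\|^2}{40\,\varepsilon_\pm}.$$

This gives the same increments, and (4.2) holds. Between phases, use mirror-symmetric subgradients with last component $1$.

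The next example uses the familiar device of rotating through successive coordinate planes; compare [7].

**Example 5.2.** *There is an unbounded sequence generated by (4.1) in $H=\ell^2$, with $m=1$, a common step size and $\sum t_n=\infty$. Every hypothesis of Theorem 4.1 holds except $\dim H<\infty$, and $V_q(M)<\infty$ for every $q>1$.*

We first construct a polygonal line. Let $\{e_j\}_{j\ge1}$ be the standard basis, and let $B_j$ multiply $e_{j+1}$ by $1+1/j$ and fix the other basis vectors. Put $\tau_j=1/(4j+4)$. Choose $N_j\ge3$ so large that

$$\sigma_j^{N_j}\ge1-\tau_j,\qquad\text{where }\ \beta_j=\frac{\pi}{2N_j},\quad\sigma_j=\frac{\cos2\beta_j}{\cos\beta_j}.$$

Write $w_j(\alpha)=\cos\alpha\,e_j+\sin\alpha\,e_{j+1}$, and let $R_1=1$. Stage $j$ of the line follows the spiral with vertices

$$R_j\sigma_j^{\,i}B_jw_j(i\beta_j),\qquad i=0,\dots,N_j,$$

and then a radial edge to $R_{j+1}e_{j+1}$, where

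$$R_{j+1}=(1-\tau_j)(1+1/j)\sigma_j^{N_j}R_j\ge\Big(1+\frac1{2j}\Big)R_j.$$

Thus $R_j\to\infty$. Enumerate the vertices as $p_0,p_1,\dots$. To the edge $[p_k,p_{k+1}]$ attach $M^{(k)}=B_j^2$ if it belongs to the $j$th spiral, and $M^{(k)}=I$ if it is radial. Put $\nu_k=(M^{(k)})^{-1}(p_k-p_{k+1})$.

For the $i$th edge of the $j$th spiral, $0\le i<N_j$, the number $\langle\nu_k,B_jw_j(\alpha)\rangle$ is a positive multiple of $\sin((i+2)\beta_j-\alpha)$. All vertices after this spiral have zero $e_j$-coordinate, and their $e_{j+1}$-coordinate lies in $[0,R_{j+1}]$. For the radial edge, $\nu_k$ is a positive multiple of $e_{j+1}$, and all later vertices have $e_{j+1}$-coordinate at most $\sigma_{j+1}R_{j+1}$. In both cases, the affine function

$$\psi_k(u)=\frac{\langle\nu_k,u-p_{k+1}\rangle}{\langle\nu_k,p_k-p_{k+1}\rangle}$$

is bounded above by a negative constant on $\{0\}\cup\{p_l:l\ge k+2\}$.

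Put $L_k=\lambda_{k+1}+(\lambda_k-\lambda_{k+1})\psi_k$. Choose the numbers $\lambda_k>0$ successively, so small that

- $\lambda_{k+1}\le\lambda_k/8$ and $\|\nabla L_k\|\le1$;
- $L_k\le0$ at $0$ and at $p_l$ for $l\ge k+2$;
- $L_k(p_l)\le\lambda_{k-1}$ for $l<k$.

Then $f=\sup_kL_k$ is convex and $1$-Lipschitz, $f(0)\le0$, and $f(p_l)=\lambda_l$ for all $l$. By convexity, $f=L_k$ on the $k$th edge.

Let $H_1=H\times\mathbb R$, $T_1u=(u,0)$, $h_1(u,z)=f(u)-z$ and $h_0=-1$. On the $k$th edge, use $M_n=M^{(k)}$ and the subgradient $(\nabla L_k,-1)$, so that (4.2) holds.

A step with $t_n=0$ and step size $\varepsilon\in[1/16,1/8]$ moves in the direction of the edge. It multiplies $L_k$ by $1-\varepsilon\kappa_k$, where

$$\kappa_k=\frac{\langle\nabla L_k,M^{(k)}\nabla L_k\rangle}{1+\|\nabla L_k\|^2}\in(0,2].$$

Since $(1-\kappa_k/16)^2\ge1-\kappa_k/8$, finite products of such factors attain every value in $(0,7/8]$. We can therefore move from $p_k$ exactly to $p_{k+1}$.

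At the first step on the $j$th radial edge, take $t_n=\tau_j/4$ instead. The Tikhonov term covers a quarter of the edge, so the new iterate lies on the edge and satisfies $L_k\ge\lambda_k/2$. Hence $p_{k+1}$ can still be reached exactly.

Starting from $u_0=p_0$, the iterates visit every vertex, so they are unbounded. We have $t_n\to0$, $\sum t_n=\infty$, $M_n\succeq I$ and $\|M_n\|\sum_i\varepsilon_{i,n}\|T_i\|^2\le1$. Finally, $\|B_j^2-I\|\le3/j$, and (5.1) gives $V_q(M)<\infty$ for every $q>1$.
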